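# Linear Unlearning Beats Leave-One-Out on a Tapped Delay Line

Claude

*Autonomous unpublished manuscript*

## Abstract

Linear unlearning was introduced by Hansen and Larsen as a cheap approximation to leave-one-out cross-validation. They demonstrated it on a time series, where the target of a left-out example stays in the training set as an input to later examples. We ask which of the two estimates is then closer to the generalization error, and find that for linear networks it is the approximation. Take $p$ taps, $N$ examples from a stable autoregression, and a small weight decay. To leading order, exact leave-one-out overestimates the generalization error by $(p/N)^2$ noise variances, whereas linear unlearning underestimates it by only $(p/N)^4$. For independent examples the ranking is the opposite.

The expansions allow $p$ proportional to $N$ and non-Gaussian noise. For white noise we further show that leave-one-out is inconsistent at every ratio $p/N$, for all but a discrete set of weight decays.

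## 1 Introduction

Consider one-step prediction of a time series by a network which receives the $p$ most recent values through a *tapped delay line*. The leave-one-out (LOO) estimate $E_{\rm LOO}$ of the test error retrains the network once for each of the $N$ examples. The *linear unlearning* estimate $\widehat E_{\rm LOO}$ of (Hansen & Larsen, 1996) replaces each retraining by a Newton step and keeps only the linear change of the loss. Such approximations are judged by their distance from $E_{\rm LOO}$, both in that paper and in later work such as (Giordano *et al.*, 2019) and (Rad & Maleki, 2020). This is reasonable for independent examples, where LOO is consistent for ridge regression even when $\gamma=p/N$ stays positive (Patil *et al.*, 2021).

On a delay line, however, deleting an example does not delete its target, which enters the next $p$ input vectors. For models of fixed size with uncorrelated errors this does no harm (Burman & Nolan, 1992), (Bergmeir *et al.*, 2018). The theory of long autoregressions in (Shibata, 1980) and (Ing & Wei, 2005) gives the test error to first order in $\gamma$. It assumes $p=o(\sqrt N)$, so that $\gamma^2$ is negligible against $1/N$. For larger orders there are empirical formulas for the training and test errors (Broersen, 2000). The failure of generalized cross-validation (GCV) for correlated examples is analyzed in (Atanasov *et al.*, 2024), for a design which has a separable covariance and is independent of the noise. A delay line has neither property.

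In this paper we compare both estimates with the test error itself. For a linear network, unit noise variance and small weight decay, we prove that

$$E_{\rm LOO}-E_{\rm test}=\gamma^2+\gamma^3+\tfrac12\gamma^4+\cdots,\qquad \widehat E_{\rm LOO}-E_{\rm test}=-\gamma^4+\cdots. \tag{1}$$

Thus the term which linear unlearning throws away cancels the bias of LOO at two successive orders. The precise statement is theorem 1. We know of no earlier proof of either expansion.

We use the volume method for random Toeplitz and Hankel matrices (Hammond & Miller, 2005), (Bryc *et al.*, 2006). Most of the volumes are summed at once by means of an exactly solvable model, obtained from (Killip & Nenciu, 2004). What remains is a short table of end effects.

## 2 Unlearning on a Delay Line

The series is the stationary solution of

$$x_t=\sum_{j=1}^q w_j^\circ x_{t-j}+n_t ,$$

where $q\ge0$ is fixed and $1-\sum_j w_j^\circ z^j\neq0$ for $|z|\le1$. The $n_t$ are i.i.d. with mean zero, variance one and all moments finite. Let $p\ge\max(q,1)$ and $\boldsymbol x_t=(x_{t-1},\dots,x_{t-p})^\top$. The weights $\widehat w$ minimize

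$$\sum_{t=1}^N (x_t-w^\top\boldsymbol x_t)^2+\kappa|w|^2,\qquad \kappa=N\lambda. \tag{2}$$

Define the residuals $r_t=x_t-\widehat w^\top\boldsymbol x_t$ and the leverages $h_t=\boldsymbol x_t^\top(\sum_{t'}\boldsymbol x_{t'}\boldsymbol x_{t'}^\top+\kappa I)^{-1}\boldsymbol x_t$. The training error is $E_{\rm train}=N^{-1}\sum_t r_t^2$. Equations (18) and (17) of (Hansen & Larsen, 1996) read

$$E_{\rm LOO}=\frac1N\sum_{t=1}^N\frac{r_t^2}{(1-h_t)^2},\qquad \widehat E_{\rm LOO}=\frac1N\sum_{t=1}^N r_t^2\,\frac{1+h_t}{1-h_t}. \tag{3}$$

The test error $E_{\rm test}$ is the mean square error of $\widehat w$ on an independent copy of the series.

### 2.1 Whitened Variables

Let $\Sigma$ be the covariance matrix of $\boldsymbol x_t$. Put $u_t=\Sigma^{-1/2}\boldsymbol x_t$ and $z_t=(n_t,u_t^\top)^\top$, with coordinates numbered $0,\dots,p$. Let $e$ be the unit vector of coordinate $0$, and define

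$$D_t=z_tz_t^\top-I,\qquad W=\frac1N\sum_{t=1}^N D_t .$$

A prime on a matrix denotes deletion of row and column $0$.

Every $a^\top z_t$ is a linear combination of $x_t,\dots,x_{t-p}$ with variance $|a|^2$. Let $a^\top Ma$ be the sum of squares of its coefficients. The spectral density of the series is bounded above and below, so the eigenvalues of $M$ lie between two positive constants.

The prediction errors $x_t-w^\top\boldsymbol x_t$ are the combinations with $a_0=1$, and the cost (2) equals $Na^\top(I+W+\lambda M)a-\kappa$. With $R=(I+W+\lambda M)^{-1}$ we therefore have

$$r_t=\frac{z_t^\top Re}{R_{00}},\qquad E_{\rm test}=\frac{|Re|^2}{R_{00}^2},\qquad h_t=\frac1N u_t^\top(I+W'+\lambda M')^{-1}u_t. \tag{4}$$

### 2.2 Orders of Magnitude

Expectation is denoted by $\langle\cdot\rangle$. The ratio $\gamma$ is always bounded. Constants may depend on this bound and on the law of the series, but not on $N,p,\lambda$ or $t$. We write $U=O_*(\delta)$ if $\|U\|_{L^r}\le C_r\delta$ for every finite $r$.

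Given a bounded *tolerance* $\epsilon$ and a bounded number $u$, we write

$$U\simeq u\quad\text{if}\quad \langle U\rangle=u+O(\epsilon+N^{-1})\ \text{ and }\ U=u+O_*(\epsilon+N^{-1/2}).$$

This relation respects sums and products. It respects reciprocals when $u\ge1$ and $1/U=O_*(1)$, because

$$\frac1U=\frac1u-\frac{U-u}{u^2}+\frac{(U-u)^2}{u^2U}. \tag{5}$$

We also use the equivalence of moments for polynomials:

**(H)** A polynomial $U$ of bounded degree in the $n_t$ satisfies $U=O_*(\langle|U|\rangle)$, uniformly in the number of variables.

This follows from hypercontractivity (Mossel *et al.*, 2010, section 3), applied to the orthonormal polynomials in each $n_t$, together with Hölder's inequality.

## 3 Moments of the Hessian

### 3.1 Counting

An *ordinary factor* is a matrix $W[b]=N^{-1}\sum_t b_tD_t$ with deterministic weights $|b_t|\le1$ supported on $1,\dots,N$. A *pinned factor* is a single $D_t$, corresponding to one weight equal to $N$. Open and closed *words* of length $k$ are, respectively,

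$$e^\top A_0W_1A_1\cdots W_kA_ke\qquad\text{and}\qquad N^{-1}\operatorname{tr}[W_1A_1\cdots W_kA_k].$$

Here the $W_m$ are factors, at most one of them pinned. Each $A_m$ is a product of boundedly many of the matrices $I$, $M$ and $\Pi=I-ee^\top$.

**Lemma 1** *For words of bounded length the following hold.*

*(a) The mean of an open word is $O(\gamma^{\lceil k/2\rceil})$, and that of a closed word is $O(\gamma^{\lceil k/2\rceil+1})$.*

*(b) Two words have covariance $O(1/N)$, unless both are open and contain a pinned factor.*

*(c) An open word with all $A_m=I$ and $W_m=W[b^{(m)}]$ has mean*

$$N^{-k}\sum_\pi\sum_{i,t}\prod_{m=1}^k b^{(m)}_{t_m}\,\mathbf 1\big[t_{\pi(m)}-t_m=i_{\pi(m)}-i_{m+1}\big]+O(1/N). \tag{6}$$

*Here $\pi$ runs over the permutations of $1,\dots,k$ without fixed points, $0\le i_m\le p$, and $i_{k+1}=i_1=0$. For a closed word with all $A_m\in\{I,\Pi\}$ the same holds with $N^{-k-1}$ in front and $i_{k+1}=i_1$ summed over.*

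**Proof** Write $z_t=B(n_t,n_{t-1},\dots)^\top$. The rows of $B$ are orthonormal, and $P=B^\top B$ projects onto the span of $x_t,\dots,x_{t-p}$. This span is the orthogonal sum of the span of $n_t,\dots,n_{t-p+q}$ and that of $x_{t-p+q-1},\dots,x_{t-p}$. The projection onto the second part is a shifted copy of a fixed matrix with summable entries. Hence

$$P=I_{[0,p]}+Q,\qquad \sum_{i,j}|Q_{ij}|\le C,\qquad Q_{0j}=Q_{i0}=0 .$$

In the noise coordinates a factor has entries $N^{-1}\sum_tb_t(n_{t-i}n_{t-j}-\delta_{ij})$, and $A_m$ becomes $B^\top A_mB$.

Call a matrix with entries $\mathbf 1[i\in\mathcal J,\ j=i+l]$ a *link*, if $\mathcal J$ is an interval of at most $p+1$ integers. Both $P$ and $B^\top\Pi B$ are combinations of links whose coefficients have bounded absolute sum. So is $B^\top MB=P\Psi^\top\Psi P$, where $\Psi$ is convolution with $(1,-w_1^\circ,\dots,-w_q^\circ)$. Products of links are links. It therefore suffices to give uniform bounds when each $B^\top A_mB$ is one link.

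Let $i_m,j_m$ be the indices of factor $m$, and put $d_m=j_m-i_m$. Each $d_m$ has at most $2p+1$ possible values. The links fix the value of $\sum_m d_m$; we call this the *closure condition*. In an open word, $d$ determines all indices. In a closed word one starting index is also needed.

Expand the mean in cumulants of the $2k$ noise variables. Only partitions without singletons occur, and centering removes those in which the two variables of one factor form a block. All variables in a block must have the same time index. Form a graph with the blocks as vertices and the factors as edges. It has $v\le k$ vertices, with equality exactly for pairings. Every component has at least two edges, so there are $c\le k/2$ components.

Each $d_m$ is the difference of the time indices at the ends of edge $m$. Thus $d$ lies in a linear space $\mathcal T$ of dimension $v-c$, which leaves $O(p^{v-c})$ choices. Given the indices, one time in each component determines the others, so the weighted sum over times is at most $N^c$. The partition contributes

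$$O(N^{c-k}p^{v-c})=O(\gamma^{v-c}N^{v-k}) \tag{7}$$

to an open word. A closed word has a further factor $(p+1)/N$. Since $1/N\le\gamma$ and $k-c\ge\lceil k/2\rceil$, we obtain (a).

The contribution is $O(1/N)$ if $v<k$. It is also $O(1/N)$ if $d$ must satisfy an affine equation which does not hold on all of $\mathcal T$, since a factor $p$ is then lost. For a pairing, the components are cycles and $\mathcal T$ is defined by one relation $\sum\pm d_m=0$ per cycle.

For (b), expand the product of the two words in the same way. Only graphs with a component meeting both words contribute to the covariance. The bound (7) still holds, and the only new case is that of two pinned factors in one component. The sum over times then gains a factor $N$. But one of the words is closed, and its starting index is now determined by $d$, the indices of the other word and the two pinned times. Its normalization $1/N$ cancels the gain. Finally, in a pairing with a cycle meeting both words, the closure condition of one word does not follow from the cycle relations. Every contribution is therefore $O(1/N)$.

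For (c), an entry of $Q$ or $ee^\top$ in a closed word fixes the starting index and gives $O(1/N)$. The first entry of $Q$ in an open word forces some sum $d_1+\dots+d_m$ to equal a nonzero constant, which also gives $O(1/N)$. So we may take every link to be $I_{[0,p]}$. Only pairings whose cycle relations imply $\sum_m d_m=0$ remain. These pair the right variable of each factor $m$ with the left variable of another factor $\pi(m)$, which is (6). ■

By (b) and (H), closed words and unpinned open words differ from their means by $O_*(N^{-1/2})$.

Now take all factors equal to $W$, and divide the indices by $p$. The equations in (6) are solvable on a cycle $\mathcal C$ of $\pi$ exactly when

$$\sum_{m\in\mathcal C}(i_{m+1}-i_m)=0. \tag{8}$$

They then fix the times on $\mathcal C$ up to translation. If the largest and smallest of these times differ by $p\ell_{\mathcal C}$, there are $N(1-\gamma\ell_{\mathcal C})_+$ translations. We call $\ell_{\mathcal C}$ the *span* of the cycle.

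Let $\pi$ have $c$ cycles, and let $\Omega_\pi\subset[0,1]^k$ be the polytope defined by (8). It carries the limit of $p^{-(k-c+1)}$ times the counting measure on its grid points. Passing from Riemann sums to integrals gives

$$N^{-1}\langle\operatorname{tr}W^k\rangle=\tau_k+O(1/N),\qquad \tau_k=\sum_\pi\gamma^{k-c+1}\int_{\Omega_\pi}\prod_{\mathcal C}(1-\gamma\ell_{\mathcal C})_+ . \tag{9}$$

Likewise $\langle e^\top W^ke\rangle=\mu_k+O(1/N)$, where $\mu_k$ is the corresponding sum with $\gamma^{k-c}$ and integrals over the faces $i_1=0$. In particular $\mu_0=1$ and $\mu_1=0$.

For small $\gamma$, each $\mu_k$ is a polynomial divisible by $\gamma^{\lceil k/2\rceil}$. Hence

$$\alpha=\sum_{k\ge0}(-1)^k\mu_k,\qquad \beta=\sum_{k\ge0}(-1)^k(k+1)\mu_k$$

are well-defined formal power series in $\gamma$. They will represent $R_{00}$ and $|Re|^2$.

### 3.2 A Series Without Ends

The spans in (9) record that the training series has two ends. Let $\tau_k^\circ,\mu_k^\circ,\alpha^\circ,\beta^\circ$ be the quantities obtained by setting every span to zero.

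**Lemma 2** *Modulo $\gamma^5$, we have $\alpha^\circ=\exp(\gamma)$ and $\beta^\circ=\exp(3\gamma)$.*

**Proof** Let $\nu$ be the gamma random measure on the unit circle. Disjoint arcs have independent masses, and an arc of normalized length $y$ has a gamma distributed mass with shape $Ny$ and scale $1/N$. Define the Hermitian matrix $W^\circ$ by

$$(I+W^\circ)_{ij}=\int z^{j-i}\,d\nu(z),\qquad 0\le i,j\le p .$$

The entries of $W^\circ$ are centered. The joint cumulant of $l\ge2$ of them is $(l-1)!\,N^{1-l}$ if their differences $j-i$ sum to zero, and vanishes otherwise. A block of size $l$ has $(l-1)!$ cyclic orders. Hence the means of $e^\top(W^\circ)^ke$ and $N^{-1}\operatorname{tr}(W^\circ)^k$ are $\mu_k^\circ$ and $\tau_k^\circ$, up to $O(1/N)$. The variance of the former is $O(1/N)$ by the closure argument of lemma 1(b).

We can write $\nu=c_0\bar\nu$, where the total mass $c_0$ is independent of the Dirichlet process $\bar\nu$. We claim that the Verblunsky (reflection) coefficients $\zeta_0,\zeta_1,\dots$ of $\bar\nu$ are i.i.d. and rotation invariant, with $|\zeta_j|^2\sim{\rm Beta}(1,N)$.[^1]

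Proposition 4.2 of (Killip & Nenciu, 2004) states the following. Let $L$ points on the circle have density proportional to $\prod_{i<j}|y_i-y_j|^{2b}$, and give them ${\rm Dirichlet}(b,\dots,b)$ masses independent of their positions. Then the Verblunsky coefficients of the resulting measure are independent and rotation invariant, with $|\zeta_j|^2\sim{\rm Beta}(1,b(L-j-1))$ for $j\le L-2$.

Take $b=N/L$ and let $L\to\infty$. The normalizing constant of the density is at least one by Jensen's inequality, and $\prod_{i<j}|y_i-y_j|\le L^{L/2}$ by Hadamard's inequality. So the density relative to independent uniform points is at most $L^N$. By Hoeffding's inequality, the empirical distribution of the points tends to the uniform one in probability. Given the points, the measure is a Dirichlet process whose parameter is $N$ times this empirical distribution. It therefore tends in law to $\bar\nu$. Verblunsky coefficients are continuous at measures of infinite support, and the claim follows.

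Among polynomials of degree at most $p$ with constant term one, the reversed orthogonal polynomial $\Phi_p^*$ has the least squared norm in $L^2(\nu)$. This minimum is $Z=c_0\prod_{j<p}(1-|\zeta_j|^2)$. Thus

$$e^\top(I+W^\circ)^{-1}e=Z^{-1},\qquad e^\top(I+W^\circ)^{-2}e=Z^{-2}\int|\Phi_p^*(z)|^2\,\frac{|dz|}{2\pi}. \tag{10}$$

On the circle, Szegő's recursion gives $|\Phi_{j+1}^*|=|\Phi_j^*|\,|1-\zeta_j\omega_j|$, where $|\omega_j|=1$ and $\omega_j$ depends only on $z$ and the earlier coefficients. By rotation invariance, the means of the two quantities in (10) are

$$\langle c_0^{-1}\rangle\Big\langle\frac1{1-|\zeta_0|^2}\Big\rangle^p=\exp(\gamma)+O(1/N),\qquad \langle c_0^{-2}\rangle\Big\langle\frac{1+|\zeta_0|^2}{(1-|\zeta_0|^2)^2}\Big\rangle^p=\exp(3\gamma)+O(1/N).$$

The same product formula, with Jensen's inequality in $z$, bounds their second moments for $N\ge5$.

Finally choose $p=\lfloor N^{9/10}\rfloor$, so that $\gamma\to0$ and $1/N=O(\gamma^5)$. For every $l$,

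$$\Pr(\|W^\circ\|>1/2)\le4^l\langle\operatorname{tr}(W^\circ)^{2l}\rangle=O(N\gamma^l),$$

so this event is negligible by Cauchy–Schwarz. Outside it, cutting the Neumann series of (10) after degree nine leaves at most $Ce^\top(W^\circ)^{10}e$, which has mean $O(\gamma^5)$. Comparing powers of $\gamma$ proves the lemma. ■

[^1]: Dirichlet processes are known to arise as spectral measures of beta ensembles at high temperature; see (Nakano *et al.*, 2025) for Jacobi matrices. We include the argument for the circle.

### 3.3 End Effects

**Lemma 3** *Modulo $\gamma^5$,*

$$\log\alpha=\gamma+\tfrac13\gamma^3+\tfrac38\gamma^4,\qquad \beta/\alpha=1+2\gamma+2\gamma^2+2\gamma^3+3\gamma^4 .$$

**Proof** The $\mu_k$ and $\tau_k$ do not depend on the series, so take $q=0$. As formal power series in $s$,

$$\log\big[e^\top(I+sW)^{-1}e\big]=\log\det(I+sW')-\log\det(I+sW).$$

The matrix $W'$ for $p$ taps has the law of $W$ for $p-1$ taps. Hence the mean of the right side telescopes when summed over the number of taps.

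Each coefficient on the left is a polynomial in the variables $e^\top W^ke$. These have variance $O(1/N)$. They also have bounded moments, since $|e^\top W^ke|^{2r}\le e^\top W^{2rk}e$. Take means, sum over the number of taps, divide by $N$, let $N\to\infty$ and differentiate in $\gamma$. This yields

$$\log\sum_{k\ge0}(-s)^k\mu_k=\sum_{k\ge2}\frac{(-s)^k}{k}\frac{d\tau_k}{d\gamma}.$$

The value and the derivative at $s=1$ give

$$\log\alpha=\sum_{k\ge2}\frac{(-1)^k}{k}\frac{d\tau_k}{d\gamma},\qquad \frac\beta\alpha=1+\sum_{k\ge2}(-1)^k\frac{d\tau_k}{d\gamma}. \tag{11}$$

The same argument applies to $W^\circ$. By lemma 2, it remains to find $\Delta_k=\tau_k-\tau_k^\circ$ modulo $\gamma^6$.

By (9), only permutations with $k-c\le3$ matter. All spans vanish for the non-crossing pairings, for $(123)$ and $(1234)$, and for the rotations of $(12)(345)$. The table lists the other permutations up to rotation of the labels. We write ${\rm rg}$ for maximum minus minimum, and $(*)$ for the constraint $i_1+i_3=i_2+i_4$.

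| $\pi$ | Number | Constraints (8) | $\sum_{\mathcal C}\ell_{\mathcal C}$ | Integral |
|---|---|---|---|---|
| (132) | 1 | none | ${\rm rg}(i_1,i_2,i_3)$ | 1/2 |
| (13)(24) | 1 | $(*)$ | $\lvert i_3-i_2\rvert+\lvert i_4-i_3\rvert$ | 1/3 |
| (1243) | 4 | none | ${\rm rg}(i_1,i_3,i_4)$ | 1/2 |
| (1432) | 1 | none | $\lvert i_3-i_1\rvert+\lvert i_4-i_2\rvert$ | 2/3 |
| (12)(354) | 5 | $i_1=i_3$ | ${\rm rg}(i_3,i_4,i_5)$ | 1/2 |
| (13)(245) | 5 | $(*)$ | $\lvert i_3-i_2\rvert+\lvert i_4-i_3\rvert$ | 1/3 |
| (13)(254) | 5 | $(*)$ | $\lvert i_3-i_2\rvert+{\rm rg}(i_2,i_3,i_5)$ | 7/15 |
| (13)(24)(56) | 6 | $(*)$, $i_5=i_1$ | $\lvert i_3-i_2\rvert+\lvert i_4-i_3\rvert$ | 1/3 |
| (14)(26)(35) | 3 | $i_2-i_1=i_3-i_6=i_4-i_5$ | $\lvert i_4-i_2\rvert+2\lvert i_2-i_1\rvert$ | 1/3 |
| (14)(25)(36) | 1 | $i_1+i_4=i_2+i_5=i_3+i_6$ | $2\,{\rm rg}(i_2,i_4,i_6)$ | 2/5 |

The integrals are obtained as follows.

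- Two uniform points in $[0,1]$ have mean distance $1/3$. The range of three points is half the sum of their mutual distances.
- Under $(*)$, the pair $a=i_4-i_3$, $b=i_3-i_2$ has density $(1-|a|-|b|)_+$. Hence $\int|a|=\int|b|=1/6$ and $\int|ab|=1/30$.
- Under $(*)$, each of $i_2,i_3$ has density $\frac12+y(1-y)$. The mean distance from $y$ to a uniform point is $\frac12-y(1-y)$. So $\int|i_5-i_2|=\int|i_5-i_3|=13/60$, and $\int{\rm rg}(i_2,i_3,i_5)=3/10$.
- In the ninth row, fixing $a=i_2-i_1$ leaves $i_2,i_3,i_4$ free in an interval of length $1-|a|$. The integral is $\int_{-1}^1(1-|a|)^3[\frac13(1-|a|)+2|a|]\,da=1/3$.
- In the last row, fixing the common sum leaves $i_2,i_4,i_6$ free in an interval of length $y$, and each $y\in(0,1)$ occurs twice. The integral is $2\int_0^1y^4\,dy=2/5$.

The product of two spans matters only for $(13)(24)$, where it adds $\gamma^5/30$. Thus, modulo $\gamma^6$,

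$$\Delta_3=-\tfrac12\gamma^4,\qquad \Delta_4=-\tfrac13\gamma^4-\tfrac{79}{30}\gamma^5,\qquad \Delta_5=-\tfrac{13}2\gamma^5,\qquad \Delta_6=-\tfrac{17}5\gamma^5,$$

and the other $\Delta_k$ vanish. Insertion in (11) gives

$$\log\alpha=\gamma+\big(\tfrac23-\tfrac13\big)\gamma^3+\big(-\tfrac{79}{24}+\tfrac{13}2-\tfrac{17}6\big)\gamma^4,$$

$$\beta/\alpha=\exp(2\gamma)+\big(2-\tfrac43\big)\gamma^3+\big(-\tfrac{79}6+\tfrac{65}2-17\big)\gamma^4,$$

modulo $\gamma^5$, as asserted. ■

## 4 Bias of the Test Error Estimates

We can now state the main result. The lower bound on the weight decay may be any power of $\gamma$. It serves only to control rare small eigenvalues of the Hessian.

**Theorem 1** *Fix $K\ge1$, and let $\gamma\le1$ and $\gamma^K\le\lambda\le1$. With tolerance $\epsilon=\gamma^5+\lambda$, and constants which may depend on $K$,*

$$\begin{aligned}
E_{\rm train}&\simeq1-\gamma+\tfrac12\gamma^2-\tfrac12\gamma^3,\\
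E_{\rm test}&\simeq1+\gamma+\tfrac12\gamma^2+\tfrac12\gamma^3+\gamma^4,\\
E_{\rm LOO}-E_{\rm test}&\simeq\gamma^2+\gamma^3+\tfrac12\gamma^4,\\
\widehat E_{\rm LOO}-E_{\rm test}&\simeq-\gamma^4 .
\end{aligned} \tag{12}$$

**Proof** Let $\varphi(h)$ be one of $1$, $(1-h)^{-2}$ and $(1+h)/(1-h)$, and let $\varphi_4$ be its Taylor polynomial of degree four. By (4), the training error and the two estimates have the form $S_\varphi/R_{00}^2$, where

$$S_\varphi=\frac1N\sum_t(z_t^\top Re)^2\varphi(h_t).$$

*Step 1: truncation.* Let $F$ be a product of $k$ factors $W$ and boundedly many factors $M$, and let $\tilde F$ be the same product of primed matrices. Both $|Fe|^2$ and $(z_t^\top Fe)^2$ are sums of open words of length at least $2k$. Similarly, $|\tilde Fu_t|^2/N$ is a sum of closed words of length at least $2k$. Lemma 1(a) and (H) give

$$|Fe|=O_*(\gamma^{k/2}),\qquad z_t^\top Fe=O_*(\gamma^{k/2}),\qquad N^{-1/2}|\tilde Fu_t|=O_*(\gamma^{(k+1)/2}). \tag{13}$$

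Put $V=W+\lambda M$ and fix an even $J\ge10K$. Then

$$Re=\sum_{k<J}(-V)^ke+f,\qquad f=RV^Je .$$

By (13), $|V^Je|=O_*((\sqrt\gamma+\lambda)^J)=O_*(\lambda^5)$. Since $\|R\|\le C/\lambda$ and $I+W\preceq R^{-1}$,

$$|f|=O_*(\lambda^4),\qquad \frac1N\sum_t(z_t^\top f)^2\le f^\top R^{-1}f=O_*(\lambda^9). \tag{14}$$

Terms of the finite sum which contain $M$ carry a factor $\lambda$ and are controlled by (13). The leverages are expanded in the same way. Define

$$T=\sum_{k<J}(-W)^k,\qquad \rho_t=z_t^\top Te,\qquad g_t=\frac1N\sum_{k<J}u_t^\top(-W')^ku_t .$$

We obtain $|Re-Te|=O_*(\lambda)$, $\rho_t=O_*(1)$, $g_t=O_*(\gamma)$ and $h_t=g_t+O_*(\gamma\lambda)$.

The matrix inversion lemma gives

$$\max_t\frac1{1-h_t}\le1+\frac1\kappa\sum_{t=1-p}^Nx_t^2=1+O_*(1/\lambda). \tag{15}$$

Moreover $\Pr(h_t>1/2)=O(\gamma^r)$ for every $r$, while $1/\lambda\le\gamma^{-K}$. So $(1-h_t)^{-1}=O_*(1)$ for each $t$. Since $|\varphi(h)-\varphi_4(h)|\le Ch^5(1-h)^{-2}$, it follows that $\varphi(h_t)=\varphi_4(g_t)+O_*(\epsilon)$.

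We discard $f$ from $S_\varphi$ by (14), (15) and Cauchy–Schwarz, and then make the other replacements term by term. The result is

$$S_\varphi=\frac1N\sum_t\rho_t^2\varphi_4(g_t)+O_*(\epsilon). \tag{16}$$

*Step 2: the leverages may be replaced by $\gamma$.* Write $g_t$ as a sum of closed words,

$$g_t=\frac1N\sum_{k<J}(-1)^k\Big(\operatorname{tr}[W'^k]+\operatorname{tr}[D_t'W'^k]\Big), \tag{17}$$

and put $\eta_t=\langle g_t\rangle$. Then

$$\varphi_4(g_t)=\varphi_4(\eta_t)+\varphi_4'(\eta_t)(g_t-\eta_t)+O_*(1/N).$$

The product $\rho_t^2(g_t-\eta_t)$ is $O_*(N^{-1/2})$, and its mean is $O(1/N)$ by lemma 1(b). Replacing $g_t$ by $\eta_t$ therefore changes (16) by a term $\simeq0$.

Only the second trace in (17) depends on $t$. After division by $N$, its mean is zero for $k=0$. It is $\gamma^2+O(1/N)$ for $k=1$ by (6), and $O(\gamma^3)$ for $k\ge2$ by lemma 1(a). Thus $\eta_t$ differs from its average over $t$ by $O(\gamma^3+1/N)$. This average is

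$$N^{-1}\big\langle\operatorname{tr}[I-W'^J]\big\rangle=\gamma+O(\gamma^5).$$

Consequently

$$\varphi_4(\eta_t)=\varphi_4(\gamma)+C(\gamma^3+1/N)\,b_t+O(\gamma^5+1/N),$$

with deterministic weights satisfying $|b_t|\le1$ and $\sum_tb_t=0$.

Now $N^{-1}\sum_tb_t\rho_t^2=e^\top TW[b]Te$ is a sum of unpinned open words. The word of length one has mean zero. Those of length two have mean $O(1/N)$ by (6), because $\sum_tb_t=0$. The longer ones have mean $O(\gamma^2)$. After multiplication by $\gamma^3+1/N$, the sum is $\simeq0$. We have shown that

$$S_\varphi-\varphi_4(\gamma)\,e^\top T(I+W)Te\simeq0 .$$

*Step 3: evaluation.* Unpinned open words of length nine or more are $\simeq0$, and $T(I+W)=I-W^J$. Hence

$$R_{00}\simeq\alpha,\qquad |Re|^2\simeq\beta,\qquad S_\varphi\simeq\varphi_4(\gamma)\alpha .$$

Here $\alpha\ge1$ and $\beta$ are read as the numbers given by the formulas of lemma 3. Also $1/R_{00}\le(R^{-1})_{00}=O_*(1)$, so we may divide:

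$$E_{\rm test}\simeq\frac1\alpha\cdot\frac\beta\alpha,\qquad \frac{S_\varphi}{R_{00}^2}\simeq\frac1\alpha\cdot\varphi_4(\gamma).$$

By lemma 3, $1/\alpha=1-\gamma+\frac12\gamma^2-\frac12\gamma^3+O(\gamma^5)$. The second factor has coefficients $(1,2,2,2,3)$ for $E_{\rm test}$, $(1,2,3,4,5)$ for $E_{\rm LOO}$ and $(1,2,2,2,2)$ for $\widehat E_{\rm LOO}$. Multiplying out gives (12). ■

For example, take $\lambda=\gamma^5$ and let $N\to\infty$ with $\gamma$ small and fixed. Then (1) holds with an error $O(\gamma^5)$, both in the mean and with probability tending to one.

With independent Gaussian examples the situation is reversed. The training and test errors of least squares then tend to $1-\gamma$ and $1/(1-\gamma)$, and the leverages tend to $\gamma$. So LOO is consistent, while linear unlearning is too low by $\gamma^2/(1-\gamma)$. In both settings $E_{\rm LOO}-\widehat E_{\rm LOO}=N^{-1}\sum_tr_t^2h_t^2/(1-h_t)^2$. Independent examples need this term, whereas on the delay line it equals the bias of LOO through third order.

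For $\gamma\le1/2$, theorem 1 also shows that the final prediction error $E_{\rm train}(1+\gamma)/(1-\gamma)$ of (Akaike, 1969) has the expansion of $\widehat E_{\rm LOO}$, provided $N$ counts examples rather than observations. GCV has the expansion of $E_{\rm LOO}$.

The empirical formulas of (Broersen, 2000) for forward least squares are $\prod_{i\le p}(1-v_i)$ for the training error and $\prod_{i\le p}(1+v_i)$ for the test error, with $v_i=1/(N+p+2-2i)$. Their limits are $\sqrt{(1-\gamma)/(1+\gamma)}$ and its reciprocal, so they anticipate the accuracy of Akaike's factor. By (12), both formulas are correct through third order and fail at the fourth: their coefficients $\frac38$ should be $0$ and $1$, respectively.

### 4.1 Least Squares and the Next Observation

When $p\le N^{1-\delta}$ for a fixed $\delta\in(0,1)$, theorem 1 covers every fixed $\kappa>0$ for large $N$, with $K=2/\delta$. The bias of LOO thus exceeds order $1/N$ as soon as $p\gg\sqrt N$. In this range the weight decay can be removed. We can also rule out that LOO is estimating the error $E_{\rm next}=(x_{N+1}-\widehat w^\top\boldsymbol x_{N+1})^2$ on the next value of the same series.

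**Theorem 2** *Let $p\le N^{1-\delta}$.*

1. *For $\kappa=0$, the expansions (12) hold with an error $O(\gamma^5+N^{-1/2})$ in probability.*
2. *For fixed $\kappa>0$, we have $\langle E_{\rm next}-E_{\rm test}\rangle=O(\gamma^3+1/N)$.*

**Proof** For every $l$ we have $\langle\operatorname{tr}W^{2l}\rangle=O(N\gamma^l)$, and also $|u_t|^2/N=O_*(\gamma)$. So $\|W\|\le1/2$ and $\max_t|u_t|^2/N\le1/4$ with probability tending to one. On this event all leverages are at most $1/2$. Changing $\kappa$ from $1$ to $0$ changes the inverses in (4) by $O(1/N)$ in norm, and hence each of the four errors by $O(1/N)$. This proves the first statement.

For the second, (13) and (14) with $\lambda=\kappa/N$ give

$$E_{\rm next}-E_{\rm test}=R_{00}^{-2}\,e^\top TD_{N+1}Te+O_*(1/N).$$

By (5) and lemma 1(b), replacing $R_{00}$ by $\alpha$ changes the mean by $O(\gamma^5+1/N)$. It remains to consider the words $(-1)^{k+l}e^\top W^kD_{N+1}W^le$.

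In (6), the pinned time $N+1$ must be strictly the largest time on its cycle. Up to $O(\gamma^3+1/N)$ this leaves two permutations.

- For $(132)$ we have $t_2-t_3=i_2$ and $t_2-t_1=i_3$. The pinned factor must be the second, and the contribution is $+\gamma^2$.
- For $(13)(24)$ we have $t_3-t_1=i_4$, $t_2-t_4=i_2$ and $i_2+i_4\le p$. The pinned factor must be the second or the third, and each contributes $-\gamma^2/2$.

These contributions cancel. ■

### 4.2 Large Weight Decay

For white noise we can also treat weight decays of order $N$ and arbitrary ratios $\gamma$. Define $\theta(\gamma)=\gamma^2-\frac23\gamma^3$ for $\gamma\le1$, and $\theta(\gamma)=\frac13$ for $\gamma\ge1$.

**Theorem 3** *Let $q=0$ and $s=1/(1+\lambda)$.*

1. *Fix $\lambda_0>0$. For bounded $\gamma$ and $\lambda\ge\lambda_0$, with tolerance $\epsilon=s^3\gamma^3$,*

$$E_{\rm LOO}-E_{\rm test}\simeq3s^2\theta(\gamma)-2s^3\gamma^2,\qquad \widehat E_{\rm LOO}-E_{\rm test}\simeq3s^2\theta(\gamma)-s^2\gamma^2-2s^3\gamma^2 .$$

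2. *Let $p/N$ tend to any limit in $(0,\infty)$. Each half-line $[\lambda_0,\infty)$ with $\lambda_0>0$ contains at most finitely many $\lambda$ for which $E_{\rm LOO}-E_{\rm test}\to0$ in probability.*

**Proof** Here $M=I$ and $R=sG$, where $G=(I+sW)^{-1}$. We have $\|G\|\le1/(1-s)\le C$ and $s(I+W)\preceq G^{-1}$, and (15) is $O_*(1)$. Cut the Neumann series in $sW$ and $sW'$ after six terms. As in step 1, this changes $Ge$, the root mean square of the $z_t^\top Ge$, and each $h_t$ by $O_*(\epsilon)$.

Since $h_t=O_*(s\gamma)$, we may replace $\varphi(h)$ by $1+2h+c_\varphi h^2$, where $c_\varphi=3$ for LOO and $c_\varphi=2$ for linear unlearning. The calculation following (17), together with $\tau_2=\gamma^2$, shows that every truncated leverage has mean $\eta+O(\epsilon+1/N)$, where

$$\eta=s\gamma-s^2\gamma^2+s^3\gamma^2 .$$

Its fluctuations are removed by lemma 1(b), as in step 2. Up to a term $\simeq0$, the estimate minus $E_{\rm test}$ is therefore

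$$G_{00}^{-2}\Big[e^\top WG^2e+(2\eta+c_\varphi\eta^2)\,e^\top(I+W)G^2e\Big].$$

Formula (6) gives $\mu_2=\gamma$, $\mu_4=\frac52\gamma^2+O(\gamma^3)$, and

$$\mu_3=\gamma^2+\gamma^2\int_0^12y(1-\gamma y)_+\,dy=\gamma^2+\theta(\gamma).$$

Hence

$$e^\top WG^2e\simeq-2s\gamma+3s^2(\gamma^2+\theta)-10s^3\gamma^2,\qquad e^\top(I+W)G^2e\simeq1-2s\gamma+3s^2\gamma+O(s^2\gamma^2).$$

The bracket is thus $\simeq3s^2\theta+(c_\varphi-3)s^2\gamma^2-2s^3\gamma^2$. Moreover $G_{00}\ge1/(1+sW_{00})$, so $\langle G_{00}\rangle\ge1$ and $1/G_{00}=O_*(1)$. It follows that $G_{00}^{-2}\simeq1+O(s^2\gamma)$, and this factor changes the result only within the tolerance. This proves the first statement.

For the second, let $H$ be the $N\times N$ matrix with entries $\boldsymbol x_t^\top\boldsymbol x_{t'}/N$. Put $Y=(H+\lambda I)^{-1}$ and $y=(x_1,\dots,x_N)^\top$. Then

$$E_{\rm LOO}=\frac1N\sum_t\frac{(Yy)_t^2}{Y_{tt}^2},\qquad E_{\rm test}=1+\frac1Ny^\top YHYy .$$

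For $\lambda$ in a compact subset of the half-plane $\operatorname{Re}\lambda>0$, we have $\operatorname{Re}(\xi+\lambda)^{-1}\ge c/(1+\xi)$ for all $\xi\ge0$, with some $c>0$. Jensen's inequality gives $|Y_{tt}|\ge c/(1+H_{tt})$. Both errors are therefore holomorphic in $\lambda$ and locally bounded by

$$C\Big(1+\frac1N\sum_{t=1-p}^Nn_t^2\Big)^3=O_*(1).$$

By Montel's theorem, $\langle E_{\rm LOO}-E_{\rm test}\rangle$ converges along a subsequence to a holomorphic function. By the first statement, this function equals $3s^2\theta+O(s^3)>0$ for all large real $\lambda$. It has only finitely many zeros in $[\lambda_0,\infty)$. By uniform integrability, every $\lambda$ at which LOO is consistent is such a zero. ■

For small $\gamma$ the two biases are $(3-2s)s^2\gamma^2$ and $(2-2s)s^2\gamma^2$ to leading order. Linear unlearning is thus the less biased estimate at every fixed $\lambda$, although the complete cancellation requires $\lambda\to0$.

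## 5 Numerical Example

To show the size of the effect, we evaluate the polynomials in (12). These are not simulation results, and the remainder terms are omitted.

| $p/N$ | $E_{\rm train}$ | $E_{\rm test}$ | $\widehat E_{\rm LOO}$ | $E_{\rm LOO}$ |
|---|---|---|---|---|
| 0.1 | 0.9045 | 1.1056 | 1.1055 | 1.1167 |
| 0.2 | 0.8160 | 1.2256 | 1.2240 | 1.2744 |

At $p/N=0.2$, LOO overstates the excess error $E_{\rm test}-1$ by about 22%, while linear unlearning understates it by about 0.7%.

The first four rows of the table in section 3.3 can be checked against known numbers. At $\gamma=1$, formula (9) gives $\tau_2=1$, $\tau_3=3/2$ and $\tau_4=86/15$, where the positive part adds $1/30$ for $(1432)$. Hence $1+3\tau_2+\tau_3=11/2$ and $1+6\tau_2+4\tau_3+\tau_4=281/15$. These are the sixth and eighth moments of the random Hankel law (Bryc *et al.*, 2006).

## 6 Conclusion

This paper compared linear unlearning and exact leave-one-out as estimates of the generalization error on a tapped delay line. With small weight decay, leave-one-out has a bias of second order in $p/N$, and linear unlearning has one of fourth order. For such data, a discrepancy between the two is therefore not evidence against the approximation.

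The results concern linear networks and series of fixed autoregressive order, and the ranking is proved for small $p/N$. Training with no weight decay at all is covered only for $p\le N^{1-\delta}$. Whether any of the cancellation survives in networks with hidden units remains open.
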